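# DC Decomposition of Polynomials with Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and Hall proved that every polynomial is a difference of two dsos-convex polynomials, and that finding a difference of convex decomposition (dcd) of least average curvature is NP-hard. We show that, for fixed degree $2d$ and $n$ variables, two semidefinite programs of polynomial size produce a dcd within a factor $O(n^{(d-1)/2})$ of the optimum. This order is best possible for decompositions of degree $2d$ whose leading forms are sums of squares. We also prove that the worst-case factor is $O(n^{d-1})$ for sos-convex decompositions, and $\Theta(n^d)$ for dsos-convex and sdsos-convex ones.

## 1 Introduction

In difference of convex (dc) programming, one minimizes $f_0(x)$ subject to $f_i(x)\le 0$, $i=1,\dots,m$, where each function is given as
$$f_i=g_i-h_i,\qquad g_i,h_i\text{ convex}.$$
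The standard local methods, such as the convex-concave procedure, replace each $h_i$ by its linearization at the current iterate; see [12]. The error of this step depends on the curvature of $h_i$, so one wants decompositions with little curvature.

Bomze and Locatelli [7] studied this question for quadratics. For higher degrees, Ahmadi and Hall [1] proposed minimizing the average trace of the Hessian over the unit sphere. They showed that the minimizers are undominated, meaning that no nonaffine convex polynomial can be removed from both components. They also showed that the problem is NP-hard for quartics. They therefore restricted the components to be dsos-convex, sdsos-convex or sos-convex, which gives a linear, second order cone or semidefinite program. Their main theorem says that these programs are always feasible: every polynomial of degree at most $2d$ is a difference of two dsos-convex polynomials of degree at most $2d$.

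Later work supplied other constructions. Niu, Le Thi and Pham [13] gave algorithms whose components are convex sums of squares. Zhang and Niu [16] obtained components that are sums of powers of affine functions. Other measures of quality have also been studied: Fatemi et al. [10] count the power terms needed for a monomial, and Pirani [14] minimizes the number of directions in which one component is curved on a compact set. To our knowledge, no earlier work bounds the ratio between the curvature of an efficiently computable dcd and the optimum of [1] in degree four or more.

### 1.1 Motivation and organization of the paper

Feasibility says nothing about how much a relaxation loses. The loss can be large: in the experiments of [1], the values of the relaxations differ by a factor above ten with only $14$ variables. We strengthen the existence theorem to the following bounds on the worst-case ratio to the true optimum.

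| Components | Degree $2d$ | Quartics |
|---|---|---|
| dsos-convex or sdsos-convex | $\Theta(n^d)$ | $\Theta(n^2)$ |
| sos-convex | $\Omega(n^{(d-1)/2})$ and $O(n^{d-1})$ | $\Omega(\sqrt n)$ and $O(n)$ |
| from Algorithm 1 below | $\Theta(n^{(d-1)/2})$ | $\Theta(\sqrt n)$ |

The last row is our main contribution. The difficulty is to compare with all convex decompositions, including those that have no sum of squares certificate. We do this through a dimension-free inequality showing that the mean Hessian of a convex polynomial controls its mean derivatives of every higher order (Lemma 6).

Section 2 defines the objective. In Section 3, we introduce the algorithm and prove the upper bounds (Theorem 1). Section 4 proves the lower bounds (Theorem 3).

## 2 Polynomial dc decompositions and their average curvature

Let $n\ge2$ and $d\ge1$, and let $\tilde{\mathcal H}_{n,2d}$ be the space of real polynomials of degree at most $2d$ in $n$ variables. For a polynomial $p$, we write $p_\alpha$ for the coefficient of $x^\alpha$, $p_{[k]}$ for the homogeneous part of degree $k$, $H_p$ for the Hessian, and $\nabla^kp$ for the tensor of $k$th derivatives. Tensors carry the entrywise inner product.

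We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We often use that, for polynomials of degree at most $2d$ in one or two variables, the largest absolute coefficient and the supremum norm on a fixed box are equivalent norms.

Let $\sigma$ be the uniform probability measure on the unit sphere, and put
$$\tau(p)=\int_{S^{n-1}}\operatorname{Tr}H_p\,d\sigma .$$

**Definition 1.** A *dcd* of $f\in\tilde{\mathcal H}_{n,2d}$ is a pair of convex $g,h\in\tilde{\mathcal H}_{n,2d}$ with $f=g-h$. For a cone $K\subseteq\tilde{\mathcal H}_{n,2d}$ of convex polynomials, let
$$\operatorname{opt}_K(f)=\inf\{\tau(g+h): f=g-h,\ g,h\in K\}.\tag{1}$$
We write $\operatorname{opt}(f)$ when $K$ is the cone of all convex polynomials in $\tilde{\mathcal H}_{n,2d}$.

Since $\tau(g+h)=2\tau(g)-\tau(f)$, this problem has the same minimizers as the problem of minimizing $\tau(g)$ in [1]. The symmetric form is the appropriate one for ratios. Indeed, the minimum of $\tau(g)$ is zero exactly when $f$ is concave, which is NP-hard to decide [3].

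Gaussian averages will be more convenient. Let $X$ be a standard Gaussian vector in $\mathbb R^n$, and set
$$M_p=\mathbb E H_p(X),\qquad \gamma(p)=\operatorname{Tr}M_p=\mathbb E[X^T\nabla p(X)],\qquad p^\circ(x)=p(x/\sqrt n).$$

**Lemma 1.** *If $p\in\tilde{\mathcal H}_{n,2d}$ is convex, then $\tau(p)\asymp n\,\gamma(p^\circ)$ and $\tau(p_{[2d]})\lesssim\tau(p)$.*

*Proof.* The polynomial $\phi(t)=\int p(tu)\,d\sigma(u)-p(0)$ is even and convex, and $\phi(0)=0$. Hence $0\le\phi(t)\le\phi(1/2)\le\phi'(1)$ for $|t|\le1/2$. If $\|\phi\|$ denotes its largest absolute coefficient, it follows that $\|\phi\|\asymp\phi(1/2)\asymp\phi'(1)$. The radial formula for the Laplacian gives
$$\tau(p)=\phi''(1)+(n-1)\phi'(1)\asymp n\|\phi\|.$$
The same formula, applied to the $t^{2d}$ term of $\phi$, gives $\tau(p_{[2d]})\lesssim n\|\phi\|$.

With $R=|X|/\sqrt n$, we have $\gamma(p^\circ)=\mathbb E[R\phi'(R)]$. This is $\lesssim\|\phi\|$, because each moment of $R$ is bounded uniformly in $n$. Conversely, $R\phi'(R)\ge\phi(R)$ and $\mathbb ER\ge\mathbb E|X_1|>1/2$. Jensen's inequality gives $\gamma(p^\circ)\ge\phi(1/2)$. ∎

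## 3 Algebraic relaxations with approximation guarantees

### 3.1 DSOS-convexity, SDSOS-convexity, SOS-convexity and a larger cone

A polynomial is *sos* if it is a sum of squares of polynomials, and *sdsos* if each of these can be taken to have at most two terms. It is *dsos* if it is a nonnegative combination of polynomials $m^2$ and $(m\pm m')^2$, with $m,m'$ monomials. These descriptions are equivalent to the usual ones by Gram matrices [2].

Put $\mathbf Hp=y^TH_p(x)y$. Following [1], $p$ is *dsos-convex*, *sdsos-convex* or *sos-convex* if $\mathbf Hp$ is dsos, sdsos or sos in $(x,y)$. The corresponding cones in $\tilde{\mathcal H}_{n,2d}$ are $\tilde\Sigma_DC\subseteq\tilde\Sigma_SC\subseteq\tilde\Sigma C$.

We first decompose a monomial explicitly. For a multi-index $\alpha$ with support $S$ and $k=|\alpha|\ge2$, define
$$u_r=\sum_{i,j\in S}(x_i^2+x_j^2)^r,\qquad w_\alpha=\binom k2\big(u_{\lfloor k/2\rfloor}+u_{\lceil k/2\rceil}\big).$$

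**Lemma 2.** *Both polynomials $w_\alpha\pm x^\alpha$ are dsos-convex.*

*Proof.* In this proof, $a\succeq b$ means that $a-b$ is dsos. For $r\ge1$,
$$\mathbf H(x_i^2+x_j^2)^r=2r(x_i^2+x_j^2)^{r-1}(y_i^2+y_j^2)+4r(r-1)(x_i^2+x_j^2)^{r-2}(x_iy_i+x_jy_j)^2.$$
Thus $\mathbf Hu_r\succeq y_i^2x_j^{2r-2}$ for all $i,j\in S$.

We claim that $\mathbf Hu_r\succeq y_i^2x^{2\beta}$ whenever $i\in S$, $|\beta|=r-1$, and $\beta$ is supported in $S$. We induct on the size of the support of $\beta$, in the spirit of Hurwitz's proof of the AM-GM inequality [11]. Suppose $\beta_j,\beta_l>0$ with $j\ne l$, and let $m_t=y_ix^{\beta+t(e_j-e_l)}$ for integers $-\beta_j\le t\le\beta_l$. The second differences
$$m_{t-1}^2-2m_t^2+m_{t+1}^2=(m_{t-1}-m_{t+1})^2$$
are dsos. Hence the sequence $m_t^2$ lies below its chord in the order $\succeq$. Its two end terms have smaller support, and the claim follows.

Finally, $\mathbf Hx^\alpha$ is a sum of $k(k-1)$ products $mm'$, counted with repetition. Here $m=y_ix^\beta$ and $m'=y_jx^{\beta'}$ involve only indices in $S$, with $|\beta|=\lfloor k/2\rfloor-1$ and $|\beta'|=\lceil k/2\rceil-1$. Since $m^2+m'^2\succeq\pm2mm'$, the claim gives $\mathbf Hw_\alpha\succeq\pm\mathbf Hx^\alpha$. ∎

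Our best guarantee uses an enlargement of $\tilde\Sigma C$. It rests on Blekherman's observation [6] that forms close to a power of a Euclidean norm are convex.

**Definition 2.** For a positive definite matrix $N$, let $q=1+x^TNx$. The cone $\mathcal K_N$ consists of the polynomials
$$s+(2d-1)\lambda q^d+r,$$
where $s\in\tilde\Sigma C$, $\lambda\ge0$, $r\in\tilde{\mathcal H}_{n,2d}$, and both $\lambda q^d\pm r$ are sos.

For fixed $N$, this adds two semidefinite constraints of order $\binom{n+d}d$ to the description of $\tilde\Sigma C$.

**Lemma 3.** *Every $p\in\mathcal K_N$ is convex, and $p_{[2d]}$ is sos.*

*Proof.* Let $\hat q$ and $\hat r$ be the homogenizations of $q$ and $r$ to degrees $2$ and $2d$, in the variables $z=(x_0,x)$. Then $|\hat r|\le\lambda\hat q^d$. Banach's theorem [4] states that a symmetric multilinear form on a Euclidean space has the same norm as its restriction to the diagonal. Applied with the norm $\hat q^{1/2}$, it gives
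$$|y^TH_{\hat r}(z)y|\le2d(2d-1)\lambda\,\hat q(z)^{d-1}\hat q(y)\le(2d-1)\lambda\,y^TH_{\hat q^d}(z)y.\tag{2}$$
So $(2d-1)\lambda\hat q^d+\hat r$ is convex, and therefore so is $p$.

The polynomials $x^TH_s(x)x$ and $(2d-1)\lambda q^d+r$ are sos of degree at most $2d$, so their parts of degree $2d$ are sos. The first of these parts is $2d(2d-1)s_{[2d]}$, which proves the second assertion. ∎

It remains to choose $N$. For $M\succeq0$ and a symmetric tensor $B$ of order at least one, put
$$\|B\|_M^2=\sum_{i,j,J}M_{ij}B_{iJ}B_{jJ},$$
where $J$ ranges over tuples of the remaining indices.

**Definition 3.** A matrix $M\succeq0$ is a *weight matrix* for $f\in\tilde{\mathcal H}_{n,2d}$ if
$$2\langle\nabla^kf(0),v\otimes B\rangle\le v^TMv+\|B\|_M^2\tag{3}$$
for all $k=2,\dots,2d$, all $v\in\mathbb R^n$, and all symmetric tensors $B$ of order $k-1$.

For each $k$, condition (3) says that a quadratic form in $(v,B)$, with coefficients affine in $M$, is positive semidefinite. Steps 1 and 3 below are therefore semidefinite programs of size $n^{O(d)}$.

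**Algorithm 1.** The input is a nonaffine $f\in\tilde{\mathcal H}_{n,2d}$.

1. Find a weight matrix $M$ for $f^\circ$ of minimum trace.
2. Set $N=I+nM/\operatorname{Tr}M$.
3. Solve (1) with $K=\mathcal K_N$.

Solving either program only to within a factor of two changes only the constants below.

### 3.2 Existence of decompositions of small curvature

We can now state our main result.

**Theorem 1.** *Let $f\in\tilde{\mathcal H}_{n,2d}$ be nonaffine.*

*(a) With $N$ as in Algorithm 1,*
$$\operatorname{opt}_{\mathcal K_N}(f)\lesssim n^{(d-1)/2}\operatorname{opt}(f).$$

*(b) For sos-convex decompositions, $\operatorname{opt}_{\tilde\Sigma C}(f)\lesssim n^{d-1}\operatorname{opt}(f)$.*

*(c) The polynomials $h=\sum_{|\alpha|\ge2}|f_\alpha|w_\alpha$ and $g=f+h$ are dsos-convex, and $\tau(g+h)\lesssim n^d\operatorname{opt}(f)$.*

All three parts follow from one lower bound on the curvature of an arbitrary dcd.

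**Theorem 2.** *If $f=g-h$ is a dcd, then $f$ has a weight matrix $M$ with $\operatorname{Tr}M\lesssim\gamma(g+h)$.*

We reach Theorem 2 in three steps. Lemma 4 treats convex polynomials that are even in each variable. Lemma 5 deduces a bound on the mean third derivative of any convex polynomial, and Lemma 6 extends it to all orders. In a related spirit, De, Nadimpalli and Servedio [8] study symmetric convex sets through their degree-two Hermite coefficients.

**Lemma 4.** *Let $G\in\tilde{\mathcal H}_{n,2d}$ be convex and even in each variable. Let $\mu_i=\partial_iG(\mathbf 1)$ and $Q=H_G(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Then $z^TQz\lesssim\sum_i\mu_iz_i^2$ for all $z$.*

*Proof.* The function $G$ is nondecreasing in each $|x_i|$, so $\mu_i\ge0$. By adding $\varepsilon|x|^2$ and letting $\varepsilon\to0$, we may assume that all $\mu_i>0$. Put $\mu(I)=\sum_{i\in I}\mu_i$ and $\theta=1/(2d)$. We first show that, for disjoint sets $I$ and $J$,
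$$\mathbf 1_I^TQ\mathbf 1_I\lesssim\mu(I),\qquad|\mathbf 1_I^TQ\mathbf 1_J|\lesssim\mu(I)^{1/2+\theta}\mu(J)^{1/2-\theta}.\tag{4}$$

Let $a=\mu(I)$ and $b=\mu(J)$. Evaluate $G$ with the coordinates in $I$ equal to $s$, those in $J$ equal to $t$, and the others equal to $1$. Subtract a constant to obtain a polynomial $\phi(s,t)\ge0$ with $\phi(0,0)=0$. By convexity,
$$0\le\phi(s,1)-\phi(0,1)\le a\quad(|s|\le1),\qquad\phi(0,1)\le\phi(1,1)\le a+b.$$
The coefficients of $\phi(s,1)-\phi(0,1)$ are therefore $O(a)$. Taking the second derivative at $s=1$ gives the first bound in (4).

For the second bound we may assume $0<a\le b$, since the bound with the larger exponent on the smaller mass implies the other one. Let $\kappa=(b/a)^\theta\ge1$. On $[-\kappa,\kappa]\times[-1,1]$,
$$0\le\phi(s,t)\le\phi(s,1)\lesssim a\kappa^{2d}+b=2b.$$
Hence the coefficient of $s^kt^l$ in $\phi$ is $O(b\kappa^{-k})$.

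Consider $\psi(t)=\partial_s\phi(1,t)$. It is nonnegative, with $\psi(1)=a$ and $\psi'(1)=\mathbf 1_I^TQ\mathbf 1_J$. Since $\phi$ is even in $s$, only terms with $k\ge2$ contribute to $\psi$, so its coefficients are $O(b\kappa^{-2})$. For $|\eta|\le1$, Taylor's formula gives
$$0\le\psi(1+\eta)\le a+\eta\psi'(1)+C\eta^2b\kappa^{-2}.$$
Take $\eta=\pm\kappa\sqrt{a/b}$, which is allowed because $\theta\le1/2$. This yields $|\psi'(1)|\lesssim\sqrt{ab}/\kappa$, proving (4).

Now let $z\ge0$. For $k\in\mathbb Z$, let $z^k$ be the restriction of $z$ to $I_k=\{i:2^{k-1}<z_i\le2^k\}$, and put $\omega_k=2^k\mu(I_k)^{1/2}$. The vector $2^{-k}z^k$ is a convex combination of indicator vectors of subsets of $I_k$. Since $Q\succeq0$, (4) gives $(z^k)^TQz^k\lesssim\omega_k^2$. For $k>l$, it gives
$$|(z^k)^TQz^l|\lesssim2^{-2\theta(k-l)}\omega_k^{1+2\theta}\omega_l^{1-2\theta}\le2^{-(k-l)/d}(\omega_k^2+\omega_l^2).$$
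Summing the geometric series, we get $z^TQz\lesssim\sum_k\omega_k^2\le4\sum_i\mu_iz_i^2$. For general $z=z_+-z_-$, use $z^TQz\le2z_+^TQz_++2z_-^TQz_-$. ∎

**Lemma 5.** *Let $p\in\tilde{\mathcal H}_{n,2d}$ be convex. For every vector $v$ and symmetric matrix $A$,*
$$\langle\mathbb E\nabla^3p(X),v\otimes A\rangle^2\lesssim(v^TM_pv)\operatorname{Tr}(AM_pA).$$

*Proof.* After a rotation, $A=\operatorname{diag}(z)$. The polynomial $G(s)=\mathbb E\,p(s_1X_1,\dots,s_nX_n)$ satisfies the hypotheses of Lemma 4. Gaussian integration by parts gives $\partial_iG(\mathbf 1)=(M_p)_{ii}$. Thus
$$\mathbb E[(AX)^TH_p(X)AX]=z^TH_G(\mathbf 1)z\lesssim\operatorname{Tr}(AM_pA).$$
Integration by parts also gives $\langle\mathbb E\nabla^3p(X),v\otimes A\rangle=\mathbb E[v^TH_p(X)AX]$. Since $H_p\succeq0$, the Cauchy-Schwarz inequality finishes the proof. ∎

**Lemma 6.** *Let $p\in\tilde{\mathcal H}_{n,2d}$ be convex and $2\le k\le2d$. For every vector $v$ and symmetric tensor $B$ of order $k-1$,*
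$$\langle\mathbb E\nabla^kp(X),v\otimes B\rangle^2\lesssim(v^TM_pv)\,\|B\|_{M_p}^2.$$

*Proof.* Let $u$ be obtained from $\langle B,x^{\otimes(k-1)}\rangle/(k-1)!$ by replacing each monomial with the corresponding product of monic Hermite polynomials. Then $\mathbb E\nabla^ju(X)$ equals $B$ for $j=k-1$ and vanishes for all other $j$. Parseval's identity for Hermite expansions reads
$$\mathbb E[\phi(X)\psi(X)]=\sum_j\frac1{j!}\langle\mathbb E\nabla^j\phi(X),\mathbb E\nabla^j\psi(X)\rangle.$$
It gives $\langle\mathbb E\nabla^kp(X),v\otimes B\rangle=(k-2)!\,\mathbb E[v^TH_p(X)\nabla u(X)]$. By Cauchy-Schwarz, it suffices to prove
$$\mathbb E[\nabla u(X)^TH_p(X)\nabla u(X)]\lesssim\|B\|_{M_p}^2.\tag{5}$$

We apply Lemma 5 along a Brownian path. Propagating an inequality between consecutive Hermite levels in this way is a technique used, for example, by Eldan [9].

Let $(Y_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^n$, and let $\mathbb E_t$ denote expectation given the path up to time $t$. For each tuple $J$ of indices, including the empty one, define the martingales
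$$H_t=\mathbb E_tH_p(Y_1),\quad T_t=\mathbb E_t\nabla^3p(Y_1),\quad V_t^J=\mathbb E_t\nabla\partial_Ju(Y_1),\quad A_t^J=\mathbb E_t\nabla^2\partial_Ju(Y_1).$$
They are polynomials in $(t,Y_t)$, and only finitely many are nonzero. We have $H_t\succeq0$, $dH_t=T_t(\cdot,\cdot,dY_t)$ and $dV^J_t=A^J_t\,dY_t$. The matrix $A_t^J$ is symmetric, and its $l$th column is $V_t^{Jl}$.

Let $\Theta(t)=\sum_J\mathbb E[(V_t^J)^TH_tV_t^J]$. Itô's formula gives
$$\Theta'(t)=\sum_J\mathbb E\big[\operatorname{Tr}(A_t^JH_tA_t^J)+2\langle T_t,V_t^J\otimes A_t^J\rangle\big].$$
Given $Y_t$, the convex polynomial $x\mapsto p(Y_t+\sqrt{1-t}\,x)$ has mean Hessian $(1-t)H_t$ and mean third derivative $(1-t)^{3/2}T_t$. For $t<1$, Lemma 5 therefore yields
$$2|\langle T_t,V_t^J\otimes A_t^J\rangle|\le\frac C{\sqrt{1-t}}\Big((V_t^J)^TH_tV_t^J+\operatorname{Tr}(A_t^JH_tA_t^J)\Big).$$
The description of the columns of $A_t^J$ shows that $\sum_J\mathbb E\operatorname{Tr}(A_t^JH_tA_t^J)\le\Theta(t)$. Hence
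$$\Theta'(t)\le\big(1+2C(1-t)^{-1/2}\big)\Theta(t),$$
and Gronwall's inequality gives $\Theta(1)\le e^{1+4C}\Theta(0)$. Now $\Theta(0)=\|B\|_{M_p}^2$, and the term of $\Theta(1)$ with $J$ empty is the left side of (5). ∎

*Proof of Theorem 2.* Fix distinct $t_0,\dots,t_{2d}\in[0,1]$. Interpolation gives $f_{[k]}(x)=\sum_jc_{kj}f(t_jx)$, with constants $c_{kj}$ depending only on $d$. Put $g_j(x)=g(t_jx)$ and $h_j(x)=h(t_jx)$. Then
$$\nabla^kf(0)=\mathbb E\nabla^kf_{[k]}(X)=\sum_jc_{kj}\big(\mathbb E\nabla^kg_j(X)-\mathbb E\nabla^kh_j(X)\big).$$
By Lemma 6 and the AM-GM inequality, $M=C\sum_j(M_{g_j}+M_{h_j})$ satisfies (3) for a suitable $C=C(d)$.

The function $\psi(t)=\mathbb Eg(tX)$ is even and convex, so $\operatorname{Tr}M_{g_j}=t_j\psi'(t_j)\le\psi'(1)=\gamma(g)$. The same holds for $h$. ∎

*Proof of Theorem 1.* We may discard the affine part of $f$, since it can be added to $g$ at no cost. We also scale $f$ so that the matrix from Step 1 has $\operatorname{Tr}M=1$. Theorem 2 applied to $f^\circ$, together with Lemma 1, gives $\operatorname{opt}(f)\gtrsim n$. By Lemma 1 again, it suffices to bound $\gamma(g^\circ+h^\circ)$ by a constant times $n^{(d-1)/2}$, $n^{d-1}$ and $n^d$ in the three cases.

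Let $p=f^\circ$ and $W=M+I/n=N/n$. Then $W$ is a weight matrix for $p$, with $\operatorname{Tr}W=2$. The map $g\mapsto g^\circ$ takes $\tilde\Sigma C$ onto itself and $\mathcal K_N$ onto $\mathcal K_W$. Choose orthonormal coordinates in which $W=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1\ge\dots\ge\mu_n\ge1/n$.

*A coefficient bound.* Fix $k$ and let $F=\nabla^kp(0)$. For a tuple $J$ of $k-1$ indices, let $\nu_J$ be the average of $\mu_j$ over its entries. Apply (3) with $v=e_i$ and $B_J=F_{iJ}/\nu_J$. Since $B$ is symmetric,
$$\|B\|_W^2=\sum_J\nu_JB_J^2=\sum_JF_{iJ}^2/\nu_J=\langle F,e_i\otimes B\rangle.$$
So (3) says that this quantity is at most $\mu_i$. Summing over $i$,
$$\sum_{i,J}F_{iJ}^2/\nu_J\le2.\tag{6}$$
For $I=(i_1\le\dots\le i_k)$, let $p_I$ be the coefficient of $x_{i_1}\cdots x_{i_k}$ in $p$. Then $|p_I|\le|F_I|$ and $\nu_{(i_2,\dots,i_k)}\le\mu_{i_2}\le\sqrt{\mu_{i_1}\mu_{i_2}}$. Therefore
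$$\sum_{i_1\le\dots\le i_k}\frac{p_I^2}{\sqrt{\mu_{i_1}\mu_{i_2}}}\le2.\tag{7}$$

*Part (a).* Put $\mu_0=1$, $z=(x_0,x)$ and $\hat q(z)=\sum_{i=0}^n\mu_iz_i^2$. On forms of degree $2d$ in $z$, use the inner product
$$\langle P,P'\rangle_\mu=\sum_{|\alpha|=2d}\binom{2d}\alpha^{-1}\mu^{-\alpha/2}P_\alpha P'_\alpha.$$
Let $\hat p$ be the homogenization of $p$ to degree $2d$, and let $\rho=\|\hat p\|_\mu$. By (7) and $\mu_i\ge1/n$,
$$\rho^2\le\sum_{k=2}^{2d}2n^{(k-2)/2}\lesssim n^{d-1}.\tag{8}$$

Call a linear functional $L$ on these forms *positive* if it is nonnegative on squares. With $L$ acting in the variable $\xi$, define
$$P_L(z)=L\big[b(\xi,z)^{2d}\big],\qquad b(\xi,z)=\sum_{i=0}^n\sqrt{\mu_i}\,\xi_iz_i.$$
This is a weighted version of the classical pairing between forms and powers of linear forms [15]. For a standard Gaussian vector $Z$ in $\mathbb R^{n+1}$, direct expansion gives
$$\langle P_L,R\rangle_\mu=L(R)\ \text{ for every form }R,\qquad\mathbb EP_L(Z)=(2d-1)!!\,L(\hat q^d).\tag{9}$$
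If $L$ is positive, the matrix $[L(\xi^{\beta+\beta'})]_{|\beta|=|\beta'|=d}$ is positive semidefinite. Hence
$$y^TH_{P_L}(z)y=2d(2d-1)\,L\big[(b(\xi,z)^{d-1}b(\xi,y))^2\big]$$
is sos, and $P_L$ is sos-convex.

Consider the convex set
$$\mathcal B=\{P_{L_+}-P_{L_-}:\ L_\pm\text{ positive},\ L_+(\hat q^d)+L_-(\hat q^d)\le\rho\}.$$
It is compact, because $L(\hat q^d)$ is a positive combination of all diagonal entries of the matrix above. Let $P=P_{L_+}-P_{L_-}$ be the point of $\mathcal B$ nearest to $\hat p$, and let $R=\hat p-P$. For all $P'\in\mathcal B$,
$$\langle P',R\rangle_\mu\le\langle P,R\rangle_\mu=\langle\hat p,R\rangle_\mu-\|R\|_\mu^2\le\rho^2.$$
Take $P'=\pm\rho P_L/L(\hat q^d)$, where $L$ is positive and nonzero. By (9), $L(\rho\hat q^d\pm R)\ge0$. Since the cone of sos forms is closed, both $\rho\hat q^d\pm R$ are sos.

It follows that
$$\hat g=P_{L_+}+(2d-1)\rho\hat q^d+R,\qquad\hat h=P_{L_-}+(2d-1)\rho\hat q^d$$
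are convex forms, by (2), and $\hat g-\hat h=\hat p$. Setting $x_0=1$ gives a decomposition $p=g^\circ-h^\circ$ in $\mathcal K_W$.

It remains to bound its curvature. Let $\hat s=\hat g+\hat h\ge0$ and $s=\hat s(1,\cdot)$. Since $\sum_{i=0}^n\mu_i=3$, Minkowski's inequality gives $\mathbb E\hat q(Z)^d\lesssim1$. With (9) and $R\le\rho\hat q^d$, we obtain $\mathbb E\hat s(Z)\lesssim\rho$. By convexity and homogeneity,
$$\gamma(s)\le\mathbb E[s(2X)-s(X)]\le2^{2d}\,\mathbb E\hat s(1/2,X)\le2^{2d}\,\mathbb E\hat s(Z).$$
The last step is Jensen's inequality for the even convex function $t\mapsto\mathbb E\hat s(t,X)$, using $\mathbb E|Z_0|>1/2$. Thus $\gamma(g^\circ+h^\circ)\lesssim\rho$, and (8) proves (a).

*Part (b).* Group the monomials of $p_{[k]}$ by their last $k-2$ sorted indices $J=(i_3,\dots,i_k)$. This writes
$$p_{[k]}=\sum_Jx_{i_3}\cdots x_{i_k}\;x^TA_Jx$$
with symmetric matrices $A_J$. By (7), $\sum_J\|W^{-1/4}A_JW^{-1/4}\|_F^2\le2$. Hölder's inequality for Schatten norms bounds the nuclear norm:
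$$\|A_J\|_*\le(\operatorname{Tr}W)^{1/2}\,\|W^{-1/4}A_JW^{-1/4}\|_F.$$
There are at most $n^{k-2}$ tuples $J$, so Cauchy-Schwarz gives $\sum_J\|A_J\|_*\le2n^{d-1}$.

Diagonalizing each $A_J$ expresses $p$ as a linear combination of products $\ell_1\cdots\ell_k$ of unit linear forms, with absolute coefficients summing to $O(n^{d-1})$. Apply Lemma 2 to the monomial $t_1\cdots t_k$ and substitute $t_j=\ell_j(x)$. Linear substitution preserves sos-convexity, and each $\ell_j(X)$ is a standard Gaussian. So each product is a difference of two sos-convex polynomials with $\gamma\lesssim1$. Summing proves (b).

*Part (c).* By Lemma 2, $h$ and $h\pm f$ are dsos-convex. Since $\nu_J\le2$, (6) shows that $\nabla^kp(0)$ has Euclidean norm at most $2$. This remains true in the original coordinates, to which we now return. By Cauchy-Schwarz,
$$\sum_{|\alpha|=k}|f_\alpha|=n^{k/2}\sum_{|\alpha|=k}|p_\alpha|\le2n^k.$$
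Also $\gamma(w_\alpha^\circ)\lesssim n^{-\lfloor k/2\rfloor}$ for $|\alpha|=k$. Hence $\gamma(h^\circ)\lesssim\sum_{k\le2d}n^{\lceil k/2\rceil}\lesssim n^d$. Finally, $2h-g=h-f$ is convex, so $\gamma(g^\circ)\le2\gamma(h^\circ)$. ∎

**Remark 1.** Part (c) contains the existence theorem of [1]. It requires no optimization, and $h$ has $O(d^3)$ monomials per monomial of $f$, each involving at most two variables.

**Remark 2.** Since $\tilde\Sigma C\subseteq\mathcal K_N$, the optimal value in Step 3 of Algorithm 1 is never worse than that of any of the three relaxations in [1].

## 4 Tightness of the guarantees

We now show that the exponents in parts (a) and (c) of Theorem 1 cannot be lowered.

**Theorem 3.** *(a) For every $n\ge2d$, there is a nonzero form $f$ of degree $2d$ such that every dcd $f=g-h$ with $g_{[2d]}$ and $h_{[2d]}$ sos satisfies*
$$\tau(g+h)\gtrsim n^{(d-1)/2}\operatorname{opt}(f).$$

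*(b) For $f=(x_1+\dots+x_n)^{2d}$, we have $\operatorname{opt}_{\tilde\Sigma_SC}(f)\gtrsim n^d\operatorname{opt}(f)$.*

By Lemma 3, part (a) applies to $\tilde\Sigma C$ and to $\mathcal K_N$ for every $N$. It also applies to the degree-$2d$ decompositions of [13, 16]. Its proof adapts the known gap between the maximum of a random form on the sphere and its sum of squares bound; see Bhattiprolu, Guruswami and Lee [5].

*Proof.* We use two standard facts. First, on forms of degree $2d$ we have $\tau(p)=c\,\mathbb Ep(X)$ for some $c=c(n,d)>0$. Second, every form $u$ satisfies
$$\mathbb Eu(X)^2\ge|u|^2:=\sum_\beta u_\beta^2,\tag{10}$$
because its top Hermite component has squared norm $\sum_\beta\beta!\,u_\beta^2$.

(a) Choose independent uniform signs $\epsilon_S$, indexed by the $2d$-element subsets $S$ of $\{1,\dots,n\}$. Define
$$f=\sum_S\epsilon_S\prod_{i\in S}x_i,\qquad L(p)=\sum_S\epsilon_Sp_S,$$
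where $p_S$ is the coefficient of $\prod_{i\in S}x_i$ in $p$.

For $m\in\{2,2d\}$, consider the multilinear form $L(u_1\cdots u_m)$ on forms $u_i$ of degree $2d/m$. Each argument lies in a space of dimension $D\le n^{2d/m}$. By Cauchy-Schwarz,
$$\sum_S(u_1\cdots u_m)_S^2\le(2d)!\prod_i|u_i|^2.$$
Take a $1/(2m)$-net of each unit sphere, of size at most $(1+4m)^D$. The norm of the multilinear form is at most twice its largest absolute value on the product of the nets. By Hoeffding's inequality and a union bound, this norm is $O(\sqrt D)$ with probability greater than $1/2$. We can therefore fix the signs so that, for all $x$ and all forms $u$ of degree $d$,
$$|f(x)|\lesssim\sqrt n\,|x|^{2d},\qquad|L(u^2)|\lesssim n^{d/2}|u|^2.$$

By the first bound and the argument for (2), $f+C\sqrt n\,|x|^{2d}$ is convex for some $C=C(d)$. Hence $\operatorname{opt}(f)\lesssim c\,n^{d+1/2}$.

By the second bound and (10), $|L(p)|\lesssim n^{d/2}\,\mathbb Ep(X)$ for every sos form $p$ of degree $2d$. For a dcd as in the statement,
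$$\binom n{2d}=L(f)=L(g_{[2d]})-L(h_{[2d]})\lesssim n^{d/2}\,\mathbb E\big[(g+h)_{[2d]}(X)\big].$$
Lemma 1 now gives $\tau(g+h)\gtrsim c\,n^{3d/2}$. Comparing the two estimates proves (a).

(b) Let $f=g-h$ with $g,h\in\tilde\Sigma_SC$. Taking top-degree parts, we can write $\mathbf Hg_{[2d]}=\sum_lu_l^2$, where each $u_l$ is a form in $(x,y)$ with at most two terms. Let $X'$ be an independent copy of $X$. By (10), $u_l(\mathbf 1,\mathbf 1)^2\le2\,\mathbb Eu_l(X,X')^2$. Summing over $l$ gives
$$2d(2d-1)\,g_{[2d]}(\mathbf 1)\le2\gamma(g_{[2d]})=4d\,\mathbb Eg_{[2d]}(X).$$
Since $h_{[2d]}$ is sos, $g_{[2d]}(\mathbf 1)\ge f(\mathbf 1)=n^{2d}$. Lemma 1 gives $\tau(g+h)\gtrsim c\,n^{2d}$. On the other hand, $f$ is convex, so $\operatorname{opt}(f)\le\tau(f)=c\,(2d-1)!!\,n^d$. ∎

In conclusion, requiring sos leading forms costs a factor $\Theta(n^{(d-1)/2})$ in the worst case, and semidefinite programming attains this factor. Two questions remain open. We have not determined the exponent of the sos-convex relaxation itself, which lies between $(d-1)/2$ and $d-1$. Theorem 3 also does not rule out better efficient algorithms that use components of higher degree or leading forms that are not sos.
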